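\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\conv}{\operatorname{conv}}

\title{Online Mixed Discrete and Continuous Optimization:\\ The Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

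\begin{document}
\maketitle

\begin{abstract}
We consider a decision maker who repeatedly selects a set together with a vector, and earns a reward that is monotone submodular in the set and concave in the vector. The existing regret guarantees need a single vector to be optimal for all sets at once. We remove this requirement and determine the largest factor $\alpha$ for which the $\alpha$-regret can be sublinear in the horizon $T$ and polynomial in the problem size. If each continuous variable belongs to one element and ranges over an interval, or over an ellipsoid of any dimension, the factor is $1-1/e$, as in the purely discrete problem. We attain it for every matroid constraint, against an adaptive adversary and a changing benchmark, while observing only the reward of the feasible decision played. For $n$ elements, rank $H$, scalar variables and a fixed benchmark, the regret is $\tilde O((nH^2)^{1/3}T^{2/3})$. If the elements also share a variable whose domain is only known to lie between balls of radii $r$ and $D$, the optimal factor is exactly $(1-1/e)\,r/(r+D)$. Exceeding it takes exponentially many function evaluations.
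\end{abstract}

\section{Introduction}
Many sequential decisions have two parts: which resources to use, and how to tune them. Ye et al.~\cite{ye} formalized this as Online Mixed Discrete and Continuous Optimization (OMDCO). In round $t$, the decision maker commits to a set $S_t$ and a vector $\bx_t$ and then earns $f_t(S_t,\bx_t)$. For monotone submodular rewards and a cardinality constraint, they bound the $(1-1/e)$-regret by a multiple of $T^{5/6}$ under two-point feedback.

That result assumes a \emph{common maximizer}: one vector maximizes $f_t(S,\cdot)$ for every $S$ \cite[Assumption~4]{ye}. In other words, the best tuning of a resource may not depend on which other resources are in use. A relaxation is sketched in \cite{ye}, but its bound involves the variation of the maximizers along the algorithm's own sequence of sets, which is not controlled in advance. This leaves a basic question: what fraction of the optimal reward can be secured when the two decisions interact? We answer it in this paper, after reviewing related work.

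For a discrete variable alone, the factor $1-1/e$ is optimal in the value oracle model \cite{nw}. Under bandit feedback, it is attained with regret of order $T^{2/3}$ for a cardinality constraint \cite{sg}. General matroids with feasible plays were treated recently \cite{wz,quinn}. In particular, \cite{quinn} obtains regret $O((nH^2)^{1/3}T^{2/3})$ on a matroid of rank $H$ by a reduction to online linear optimization.

When each selected element also receives one of $k$ labels, the problem becomes monotone $k$-submodular maximization. Greedy algorithms give the factor $1/2$ under cardinality and matroid constraints \cite{oy,sakaue}. Without constraints, the optimal factor is $k/(2k-1)$ \cite{ity,chen}, and online versions are studied in \cite{soma}. This factor tends to $1/2$ as $k$ grows. Treating a finely discretized variable as a label therefore cannot lead to $1-1/e$.

Other work combines submodularity and convexity in different ways. Examples are the sum of a continuous submodular function and a concave function of the same vector \cite{mfk}, convex-submodular minimax problems \cite{amh}, and joint minimization \cite{bt}. None of these covers joint maximization over a set and a vector.

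Our contributions rest on a distinction between two kinds of continuous variables. A variable is \emph{private} to an element if it affects the reward only when that element is selected. All other variables are \emph{shared}. First, we show that private variables in intervals or ellipsoids do not reduce the factor $1-1/e$ (Theorem~\ref{thm:upper}). The result holds for general matroids, a case left open in \cite{ye}, and under single-point feedback. The difficulty is that an algorithm may select a good element with a poor tuning. We control this loss by selecting likely elements early and tuning each element at a weighted barycenter of its candidate values. Second, we show that a shared variable reduces the optimal factor to exactly $(1-1/e)\,r/(r+D)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). In particular, the common maximizer assumption cannot simply be deleted from the result of \cite{ye}.

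\paragraph*{Notation and terminology}
Let $[n]=\{1,\dots,n\}$, and let $\BB_p$ be the closed Euclidean unit ball in $\R^p$. We write $S+j$ and $S-j$ for adding and deleting an element, $(a)_+=\max\{a,0\}$, and $\BI\{\cdot\}$ for an indicator. The vector $\bx^{j\to z}$ is $\bx$ with its $j$th block replaced by $z$. A set function $g$ is monotone submodular if $g(S+j)-g(S)\ge g(S'+j)-g(S')\ge0$ whenever $S\subseteq S'$ and $j\notin S'$. The symbol $\tilde O$ hides absolute constants and powers of $\ln(nT)$.

\section{Problem Formulation and Preliminaries}\label{sec:form}
Let $\I$ be the family of independent sets of a known matroid of rank $H\ge1$ on $[n]$. The continuous decision is
\[
\bx=(x_0,x_1,\dots,x_n)\in\X=\X_0\times(\BB_p)^n,
\]
where $x_0\in\R^d$ is shared and $x_i\in\R^p$ is private to element $i$. By an affine change of variables, this covers arbitrary intervals and ellipsoids as private domains. We allow $d=0$, meaning that there is no shared variable. A reward with no private structure is covered by declaring all its variables shared.

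\begin{assum}\label{as:dom}
If $d\ge1$, then $\X_0$ is compact and convex, and $r\BB_d\subseteq\X_0\subseteq D\BB_d$ with $r>0$.
\end{assum}
\begin{assum}\label{as:sub}
Each $f_t:2^{[n]}\times\X\to[0,1]$ is monotone submodular in $S$ for every $\bx$.
\end{assum}
\begin{assum}\label{as:con}
For every $S$, the function $f_t(S,\cdot)$ is continuous, is concave in each block when the other blocks are fixed, and does not depend on $x_i$ for $i\in[n]\setminus S$.
\end{assum}

We need neither joint concavity nor a common maximizer. On the other hand, we require submodularity at every $\bx$, whereas \cite{ye} requires only approximate submodularity at the common maximizer. Define
\[
\rho=\begin{cases}1,&d=0,\\ r/(r+D),&d\ge1,\end{cases}
\qquad\qquad \alpha^\star=(1-1/e)\rho .
\]

There are $T\ge2$ rounds. In round $t$, an adversary uses the past rounds to choose $f_t$ and a benchmark $(S_t^\star,\bx_t^\star)\in\I\times\X$. Without seeing either, the decision maker plays $(S_t,\bx_t)\in\I\times\X$. The $\alpha$-regret is
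\[
R(\alpha)=\E\Big[\sum_{t=1}^T\big(\alpha f_t(S_t^\star,\bx_t^\star)-f_t(S_t,\bx_t)\big)\Big].
\]
Taking the benchmark to be a maximizer of $f_t$ gives the dynamic regret of \cite{ye}. Let $V_T$ be one plus the number of changes of the pair $(S_t^\star,\bx_t^\star)$. As in \cite{ye}, let $V_T^{S}$ be one plus the number of changes of $S_t^\star$, and let $V_T^{\bx}=\sum_{t<T}\|\bx_t^\star-\bx_{t+1}^\star\|$.

\medskip\noindent{\bf Partial information pattern.} With \emph{single-point feedback}, only $f_t(S_t,\bx_t)$ is observed. With \emph{two-point feedback}, the decision maker also observes $f_t$ at one further pair of its choice in $\I\times\X$.

\begin{defn}\label{def:att}
Consider either all instances with $d=0$, or all instances with given $r$ and $D$. A factor $\alpha$ is \emph{attainable} if, for some $c>0$, an algorithm that makes $\mathrm{poly}(n,p,d,T)$ evaluations guarantees $R(\alpha)\le\mathrm{poly}(n,p,d)\,\E[V_T]\,T^{1-c}$ on all these instances.
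\end{defn}

For the upper bounds we make two reductions. First, we delete the loops of the matroid and give each remaining element a parallel copy that the rewards ignore. This at most doubles the ground set, whose size we still call $n$. Every element now lies in some base and outside some other base. Averaging $2n$ such bases gives a point $\bar q$ of the base polytope with
\begin{equation}\label{eq:qbar}
\frac1{2n}\le\bar q_j\le1-\frac1{2n}\qquad\text{for all }j.
\end{equation}

Second, we fix the shared variable at zero and smooth the private ones. For $\delta\in[0,1]$ and $\bx\in(\BB_p)^n$, let
\begin{equation}\label{eq:g}
g_t(S,\bx)=\E f_t\big(S,(0,(1-\delta)x_1+\delta u_1,\dots,(1-\delta)x_n+\delta u_n)\big),
\end{equation}
where the $u_i$ are independent and uniform in $\BB_p$. The function $g_t$ inherits Assumptions~\ref{as:sub}--\ref{as:con}. We call the random argument of $f_t$ in \eqref{eq:g} a \emph{realization} of $(S,\bx)$.

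Let $\Y$ be a maximal $1/T$-separated subset of $(1-1/T)\BB_p$. Comparing volumes gives $|\Y|\le(2T)^p$. For $p=1$, we take $\Y=\{k/T:k\in\mathbb Z,\ |k|<T\}$. The next lemma is proved in Appendix~\ref{app:prelim}.

\begin{lem}\label{lem:round}
For each $\bx\in\X$ there is $\bz\in\Y^n$, depending only on $\bx$, such that $g_t(S,\bz)\ge\rho f_t(S,\bx)-\delta-1/T$ for all $S$ and $t$.
\end{lem}

\section{Results on Concave Functions and Online Linear Optimization}\label{sec:prelim}
The algorithm uses three tools, whose proofs are in Appendix~\ref{app:prelim}. The first is where the geometry of the ball enters.

\subsection{Balance points}
For $z\in\BB_p$, $\|y\|<1$ and $\beta\in[0,1]$, define
\begin{equation}\label{eq:omega}
\lambda(z,y)=\frac{1-\|y\|^2}{2(1-\ip{z}{y})},\qquad
\omega_{\beta,y}(z)=1-\beta+2\beta\big(1-\lambda(z,y)\big).
\end{equation}

\begin{prop}\label{prop:bal}
(a) We have $0<\lambda(z,y)<1$ and $0<\omega_{\beta,y}(z)<2$. Every nonnegative concave function $h$ on $\BB_p$ satisfies $h(y)\ge\lambda(z,y)h(z)$.

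\noindent(b) For every distribution $\mu$ on $\Y$ and every $\beta\in[0,1]$, there is $y\in\conv\Y$ with
\begin{equation}\label{eq:bal}
\sum_{z}\mu(z)\,\omega_{\beta,y}(z)\,(z-y)=0 .
\end{equation}
Every such $y$ satisfies $\sum_z\mu(z)\,\omega_{\beta,y}(z)\le1$.
\end{prop}

We call the lexicographically smallest solution of \eqref{eq:bal} in $\conv\Y$ the \emph{balance point} of $(\mu,\beta)$. This choice makes it measurable. For $\beta=0$, it is the mean of $\mu$. By part~(a), $1-\lambda(z,y)$ bounds the relative loss from using $y$ in place of $z$. A larger $\beta$ thus gives more weight to the candidates that $y$ serves poorly.

\subsection{Estimating a marginal gain from one evaluation}
For $j\notin E$, the marginal gain of $j$ with tuning $z$ is
\[
h_j(z\mid E,\bx)=g_t(E+j,\bx^{j\to z})-g_t(E,\bx),
\]
where we suppress $t$. It is nonnegative and concave in $z$, and nonincreasing in $E$. We estimate a function that lies between $h_j$ and one of its tangents.

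\begin{prop}\label{prop:probe}
Suppose that either $p=1$, $\delta=0$ and $K=4\lceil\log_2 2T\rceil+4$, or $\delta>0$ and $K=6p/\delta$. Let $j\notin E$, $E+j\in\I$, $\bx\in(\BB_p)^n$ and $y\in\conv\Y$. There is a randomized rule, independent of $f_t$, that outputs a pair $(S',\bx')\in\I\times\X$ and a function $c:\Y\to[-K,K]$ with the following property. For some $v\in\R^p$, the function $\tilde h_j(z\mid E,\bx,y)=\E[c(z)f_t(S',\bx')]$ satisfies
\begin{equation}\label{eq:sand}
h_j(z\mid E,\bx)\le\tilde h_j(z\mid E,\bx,y)\le h_j(y\mid E,\bx)+\ip{v}{z-y}\qquad\text{for all }z\in\Y.
\end{equation}
\end{prop}

We call this rule the \emph{probe} at $(E,\bx,j,y)$. For $p=1$, it samples at geometrically growing distances from $y$, an idea from one-dimensional convex bandits \cite{bdkp}. For $\delta>0$, it uses the gradient estimator of \cite{fkm}.

\subsection{Online linear optimization over elements and tunings}
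For $w\in\R_{\ge0}^{[n]\times\Y}$, let $q_j(w)=\sum_z w(j,z)$. Let $\W$ be the set of those $w$ for which $q(w)$ lies in the base polytope. The entries of each $w\in\W$ sum to $H$. Write $\KL(u\|w)=\sum(u\ln(u/w)-u+w)$, where the sum is over entries. Starting from $w_1(j,z)=\bar q_j/|\Y|$, and given reward vectors $\hat U_t$, update
\begin{equation}\label{eq:omd}
w'_{t+1}=\arg\min_{w\in\W}\KL\big(w\,\|\,w_te^{\eta\hat U_t}\big),\qquad
w_{t+1}=\Big(1-\frac1T\Big)w'_{t+1}+\frac1Tw_1 .
\end{equation}
Products and exponentials are taken entrywise. This is entropic mirror ascent with the fixed share step of \cite{hw}. By \eqref{eq:qbar}, all iterates satisfy
\begin{equation}\label{eq:int}
0<q_j(w)\le1-\frac1{2nT}\qquad\text{for all }j.
\end{equation}
Let $\Lambda'=\ln(2nT|\Y|)$. The following bound is standard.

\begin{prop}\label{prop:omd}
Suppose $\eta\|\hat U_t\|_\infty\le1$ for all $t$. If $w_1^\star,\dots,w_T^\star\in\W$ changes at most $V-1$ times, then
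\[
\sum_{t=1}^T\ip{\hat U_t}{w_t^\star-w_t}\le\frac{H(\Lambda'V+2)}{\eta}+\eta\sum_{t=1}^T\sum_{j,z}w_t(j,z)\hat U_t(j,z)^2 .
\]
\end{prop}

\section{Algorithm Design and Regret Analysis for OMDCO}\label{sec:main}
We first turn a point of $\W$ into a random feasible decision whose $(1-1/e)$-regret has a linear upper bound. We then give the online algorithm and the matching impossibility result. The proofs are in Appendix~\ref{app:main}.

\subsection{An exchange process with private variables}
A small example shows the obstacle. Let $n=H=2$ and $p=1$, with $f(\emptyset,\bx)=0$, $f(\{1\},\bx)=f(\{2\},\bx)=1/2$ and $f(\{1,2\},\bx)=(3-x_1)/4$. A greedy rule may take element $1$ with $x_1=1$, and it then earns only half of the optimum. The first marginal gain gives no warning of this loss.

Fix $w\in\W$ satisfying \eqref{eq:int}, and let $q=q(w)$. The process runs in an internal time $s\in[s_0,1]$, where $s_0=1/(3n^2T^2)$. Put $\Lambda=\ln(1/s_0)$, and define
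\begin{equation}\label{eq:act}
\beta_j(s)=q_j(1-s),\qquad a_j(s)=\frac{s}{1-\beta_j(s)},\qquad \chi_j(s,A)=1-a_j(s)\BI\{j\in A\}.
\end{equation}
Note that $s\le a_j(s)\le1$. Let $y_j(s)$ be the balance point of $(w(j,\cdot)/q_j,\beta_j(s))$, and write $\omega_{j,s}=\omega_{\beta_j(s),y_j(s)}$.

For any two bases $A$ and $B$, there is a bijection $\phi_{A,B}:B\to A$ that fixes each element of $A\cap B$ and makes $A-\phi_{A,B}(j)+j$ a base for every $j\in B$ \cite{brualdi}. We fix one such bijection for each pair.

\begin{algorithm}[ht]
\caption{Exchange process}\label{alg:ex}
\textbf{Input:} $w\in\W$ satisfying \eqref{eq:int}
\begin{algorithmic}[1]
\State Choose a distribution $\D$ on bases with $\Pr_{B\sim\D}(j\in B)=q_j$ for all $j$
\State Let $A$ be any base and let $\bx=\mathbf 0\in(\BB_p)^n$
\For{each point $s$, in increasing order, of a Poisson process on $[s_0,1]$ with intensity $H/s$}
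\State Draw $B\sim\D$, and draw $j$ uniformly from $B$
\State With probability $\chi_j(s,A)$, set $A\gets A-\phi_{A,B}(j)+j$ and $x_j\gets y_j(s)$
\EndFor
\State Return the trajectory $(A(s),\bx(s))$, $s\in[s_0,1]$
\end{algorithmic}
\end{algorithm}

Exchanging base elements at Poisson times is due to Ganz Rozenman et al.~\cite{poisson}; see \cite{wz} for exchange policies under bandit feedback. The new ingredients are the element-dependent schedule \eqref{eq:act} and the retuning at balance points. The functions $q_ja_j(s)$ have the form used in Pareto sampling \cite{rosen}.

An \emph{$s$-sample} of a set keeps each of its elements $i$ independently with probability $a_i(s)$. A \emph{context} $E_j$ for $j$ at $(s,A)$ is obtained by drawing $B\sim\D$ conditioned on $j\in B$, and then taking an $s$-sample of $A-\phi_{A,B}(j)$. We always have $j\notin E_j$ and $E_j+j\in\I$. Define
\begin{equation}\label{eq:U}
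U(j,z)=\int_{s_0}^1e^{s-1}a_j(s)\,\omega_{j,s}(z)\,
\E\Big[\chi_j(s,A(s))\,\tilde h_j\big(z\mid E_j,\bx(s),y_j(s)\big)\Big]\frac{ds}{s},
\end{equation}
where $E_j$ is a context at $(s,A(s))$. The next result is the main step of the analysis.

\begin{prop}\label{prop:lin}
Let $O$ be a base, let $\bz^\star\in\Y^n$, and let $w^\star(j,z)=\BI\{j\in O,\ z=z_j^\star\}$. Then
\[
(1-1/e)\,g_t(O,\bz^\star)-\E\,g_t(A(1),\bx(1))\le\ip{U}{w^\star-w}+\frac1T .
\]
\end{prop}

\subsection{The algorithm and its regret}
The vector $U$ does not depend on the benchmark, and one feasible evaluation gives an unbiased estimate of it. This leads to Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{OMDCO over a matroid}\label{alg:main}
\textbf{Input:} Exploration probability $\gamma$, smoothing radius $\delta$, learning rate $\eta$
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\State Run Algorithm~\ref{alg:ex} on $w_t$, and let $(S_t,\bx_t)$ be a realization of $(A(1),\bx(1))$
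\State Set $\hat U_t=0$, and toss a coin that shows heads with probability $\gamma$
\If{heads}
\State Draw $j$ uniformly from $[n]$, and draw $s\in[s_0,1]$ with density $1/(\Lambda s)$
\State Draw a context $E_j$ at $(s,A(s))$
\State Obtain $(S',\bx')$ and $c$ from the probe at $(E_j,\bx(s),j,y_j(s))$
\State Under single-point feedback, replace $(S_t,\bx_t)$ by $(S',\bx')$
\EndIf
\State Play $(S_t,\bx_t)$
\State If heads, observe $f_t(S',\bx')$ and set, for all $z\in\Y$,
\[
\hat U_t(j,z)=\frac{n\Lambda}{\gamma}\,e^{s-1}a_j(s)\,\omega_{j,s}(z)\,\chi_j(s,A(s))\,c(z)\,f_t(S',\bx')
\]
\State Compute $w_{t+1}$ by \eqref{eq:omd}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{as:dom}--\ref{as:con} hold, and let $\epsilon\in(0,1]$. Take $\delta=0$ if $p=1$ and $\delta=\epsilon$ otherwise, with $K$ as in Proposition~\ref{prop:probe}. Take $\gamma=\epsilon$ for single-point feedback and $\gamma=1$ for two-point feedback. Let $\eta=\epsilon\gamma/(4nHK^2\Lambda^2)$.

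\noindent(a) Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
R(\alpha^\star)\le3\epsilon T+2+\frac{8nH^2K^2\Lambda^2\Lambda'}{\epsilon\gamma}\,\E[V_T].
\end{equation}
(b) If every $f_t(S,\cdot)$ is also $G$-Lipschitz with $G>0$, then \eqref{eq:main} holds with $4\epsilon T$ in place of $3\epsilon T$ and $V_T^S+GV_T^{\bx}/\epsilon$ in place of $V_T$.
\end{thm}

\noindent$\bullet$ {\bf Choices of parameters.} Given a bound $\E[V_T]\le V$, balancing the terms in \eqref{eq:main} yields the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & Single-point feedback & Two-point feedback\\\hline
$p=1$ & $\tilde O\big((nH^2V)^{1/3}T^{2/3}\big)$ & $\tilde O\big((nH^2V)^{1/2}T^{1/2}\big)$\\
$p\ge2$ & $\tilde O\big((nH^2p^3V)^{1/5}T^{4/5}\big)$ & $\tilde O\big((nH^2p^3V)^{1/4}T^{3/4}\big)$
\end{tabular}
\end{center}
If no such bound is known, tuning for $V=1$ gives the same powers of $T$, multiplied by $\E[V_T]$.

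\medskip\noindent$\bullet$ {\bf Comparison to existing works.} Let $d=0$ and $p=1$. For $V=1$, the single-point rate matches the purely discrete rate of \cite{quinn} up to logarithms. In terms of $V_T^S$ and $V_T^{\bx}$, part~(b) gives order $T^{3/4}$ with single-point feedback. The bound in \cite{ye} for concave rewards has order $T^{5/6}$, and it needs two evaluations, a uniform matroid and a common maximizer.

\medskip\noindent$\bullet$ {\bf The role of concavity.} If the dependence on $x_i$ were arbitrary, cutting $[-1,1]$ into $k$ pieces would encode any monotone $k$-submodular function. Any factor above $(k+1)/(2k)$ then requires exponentially many evaluations \cite[Theorem~3.1]{ity}. Hence no factor above $1/2$ would be attainable.

\medskip\noindent$\bullet$ {\bf Computation.} Algorithm~\ref{alg:ex} makes $H\Lambda$ steps in expectation. For $p=1$, a round requires a decomposition into bases, bipartite matchings, scalar root searches for \eqref{eq:bal}, and one convex projection. Each of these problems has size polynomial in $n$ and $T$. For general $p$, the regret is polynomial in $p$, but storing $w_t$ takes space exponential in $p$.

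\subsection{Optimality of the approximation factor}
Algorithm~\ref{alg:main} makes no attempt to learn the shared variable. The next theorem shows that, in the worst case, doing so cannot improve the factor. Let $x^-$ denote the entrywise negative part of $x$.

\begin{thm}\label{thm:lower}
Let $0<r\le D$, $\rho=r/(r+D)$, $0<\varepsilon\le\rho$ and $H\ge1$. Take $n=d=\lceil4/\varepsilon^2\rceil H$, $\I=\{S:|S|\le H\}$ and
\[
\X_0=\{x\in\R^d:\|x\|\le D,\ \|x^-\|\le r\}.
\]
Consider a randomized algorithm that evaluates the rewards at no more than $\frac{\varepsilon}{3}e^{\varepsilon^2H/4}$ points in total, counting its plays. Its additional evaluations may use arbitrary subsets of $[n]$. There is a function $f$ of $S$ and $x_0$ alone with the following properties.

\noindent(a) It satisfies Assumptions~\ref{as:sub}--\ref{as:con}, is $1/(r+D)$-Lipschitz in $x_0$, and vanishes at $S=\emptyset$.

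\noindent(b) For $f_1=\dots=f_T=f$ and a fixed optimal benchmark, $R(\alpha^\star+5\varepsilon)\ge\varepsilon T$.
\end{thm}

\begin{cor}\label{cor:main}
The largest attainable factor is $1-1/e$ without a shared variable, and $(1-1/e)\,r/(r+D)$ with one. Both factors are attained with single-point feedback.
\end{cor}

\noindent$\bullet$ {\bf The common maximizer assumption.} The instance in Theorem~\ref{thm:lower} satisfies Assumptions~1--3 of \cite{ye} and does not change over time. Some further condition is therefore necessary for the factor $1-1/e$. Theorem~\ref{thm:upper} shows that private variables provide one.

\medskip\noindent$\bullet$ {\bf Balls and cubes.} For $r=D$, the domain in Theorem~\ref{thm:lower} is a ball. Thus a ball has the optimal factor $1-1/e$ as a private domain, and exactly half of that as a shared domain. The same contrast holds on $[-1,1]^n$, according to whether its coordinates are private or shared. Indeed, the proof of Lemma~\ref{lem:round} gives $\rho=1/2$ whenever $\X_0=-\X_0$, and Appendix~\ref{app:lower} gives the matching lower bound for the cube.

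\section{Applications}\label{sec:app}
In subset selection problems, each chosen element often has its own setting. The following rewards have $d=0$ and, after scaling into $[0,1]$, satisfy Assumptions~\ref{as:sub}--\ref{as:con}. All component functions are continuous, and all data may change adversarially over time.

\begin{exmp}[Coverage and influence]\label{ex:cov}
Suppose element $i$ reaches target $k$ with a probability $\pi_{ik}(x_i)$ that is concave in its setting. For weights $c_k\ge0$, let
\[
f(S,\bx)=\sum_kc_k\Big(1-\prod_{i\in S}\big(1-\pi_{ik}(x_i)\big)\Big).
\]
This function is concave in each block, although it need not be jointly concave.
\end{exmp}

\begin{exmp}[Sensor selection]
Suppose sensor $i$ divides its power between two modes with positive semidefinite information matrices $P_i$ and $Q_i$. Let
\[
f(S,\bx)=\ln\det\Big(I+\sum_{i\in S}\Big(\frac{1+x_i}2P_i+\frac{1-x_i}2Q_i\Big)\Big).
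\]
\end{exmp}

\begin{exmp}[Several saturating demands]
Let $f(S,\bx)=\sum_k\varphi_k\big(\sum_{i\in S}\pi_{ik}(x_i)\big)$, where all $\varphi_k$ and $\pi_{ik}$ are nonnegative and concave, and the $\varphi_k$ are nondecreasing. Example~1 of \cite{ye} has a single such term.
\end{exmp}

Even very small instances have no common maximizer. In Example~\ref{ex:cov}, take two elements and two targets, with $c=(2/3,1/3)$, $\pi_{i1}=(1+x_i)/2$ and $\pi_{i2}=(1-x_i)/2$. For either element alone, the unique best setting is $x_i=1$. For the pair, the setting $(1,1)$ earns $2/3$, while $(1,-1)$ earns $1$.

Theorem~\ref{thm:upper} also applies offline. For $p=1$, run the two-point algorithm on a fixed $f$ and return the play of a uniformly random round. Its expected value is at least $\alpha^\star\max_{\I\times\X}f-\varepsilon$ after $\tilde O(nH^2/\varepsilon^2)$ evaluations, all at feasible points.

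\section{Conclusion}
We determined the optimal approximation factor for OMDCO with monotone submodular and concave rewards. Private variables in intervals or ellipsoids preserve the factor $1-1/e$, while a shared variable multiplies it by $r/(r+D)$. We have not shown that the powers of $T$ in Theorem~\ref{thm:upper} are optimal. Other open questions are the factor for a given private domain that is not an ellipsoid, a running time polynomial in $p$, and rewards that are only approximately submodular.

\appendix
\section{Proofs in Sections~\ref{sec:form} and~\ref{sec:prelim}}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:round}}
Let $\bx^0=(0,x_1,\dots,x_n)$. If $d\ge1$, then $x_0'=-(r/D)x_0$ lies in $\X_0$, and $\rho x_0+(1-\rho)x_0'=0$. Concavity and nonnegativity give $f_t(S,\bx^0)\ge\rho f_t(S,\bx)$. This also holds trivially for $d=0$.

Choose $z_i\in\Y$ within distance $1/T$ of $(1-1/T)x_i$, and let $\theta=(1-\delta)(1-1/T)$. Fix the perturbations $u_i$. For each $i$, there is $x_i'\in\BB_p$ with
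\[
(1-\delta)z_i+\delta u_i=\theta x_i+(1-\theta)x_i'.
\]
Independently for each $i$, replace this block by $x_i$ with probability $\theta$ and by $x_i'$ otherwise. By concavity in each block, this does not increase the expected reward.

Let $S'$ consist of the elements of $S$ that received $x_i$. By monotonicity and Assumption~\ref{as:con}, the reward after the replacement is at least $F(S')$, where $F=f_t(\cdot,\bx^0)$. Submodularity gives
\[
F(S')\ge F(\emptyset)+\sum_{i\in S'}\big(F(S\cap[i])-F(S\cap[i-1])\big),
\]
so $\E F(S')\ge\theta F(S)$. Hence $g_t(S,\bz)\ge\theta\rho f_t(S,\bx)$, which implies the claim. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:bal}}
Write $\lambda=\lambda(z,y)$, $\omega=\omega_{\beta,y}(z)$ and $\xi=1/(2\lambda)$. Then
\begin{equation}\label{eq:xi}
\xi=1-\frac{\ip{y}{z-y}}{1-\|y\|^2}\ge\frac1{1+\|y\|}>\frac12,
\qquad \omega=1+\beta\Big(1-\frac1\xi\Big).
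\end{equation}

\emph{Proof of (a).} The ranges of $\lambda$ and $\omega$ follow from \eqref{eq:xi}. By the definition of $\lambda$,
\[
\|y-\lambda z\|^2\le\|y\|^2-2\lambda\ip{z}{y}+\lambda^2=(1-\lambda)^2 .
\]
Thus $y=\lambda z+(1-\lambda)z'$ for some $z'\in\BB_p$, and $h(y)\ge\lambda h(z)$ follows.

\emph{Proof of (b).} The map $y\mapsto\E_\mu[\omega z]/\E_\mu[\omega]$ is continuous from $\conv\Y$ to itself. Brouwer's theorem gives a solution of \eqref{eq:bal}. For any solution, \eqref{eq:xi} gives $\E_\mu[\omega(\xi-1)]=0$. Moreover,
\[
1-\frac1\xi\le\xi-1\le\omega(\xi-1).
\]
The first inequality is $\xi+1/\xi\ge2$, and the second holds because $(\omega-1)(\xi-1)=\beta(\xi-1)^2/\xi\ge0$. Taking expectations gives $\E_\mu[1-1/\xi]\le0$, and so $\E_\mu[\omega]\le1$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:probe}}
Write $h=h_j(\cdot\mid E,\bx)$. Since $y$ is interior to the ball, $h$ has a supergradient $v$ at $y$.

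Suppose first that $p=1$ and $\delta=0$. List the points of $\Y$ strictly to the right of $y$ as $z_1<z_2<\cdots$. Then $z_k-y=(k-1+\nu)/T$ for some $\nu\in(0,1]$. Let $k'$ be the largest power of two not exceeding $k$, and put
\[
\kappa=\frac{z_k-y}{z_{k'}-y}\in[1,2],\qquad \tilde h(z_k)=\kappa h(z_{k'})+(1-\kappa)h(y).
\]
The bound $\kappa\le2$ follows from $k\le2k'-1$. Treat the points to the left of $y$ in the same way, and put $\tilde h(y)=h(y)$ if $y\in\Y$. Concavity gives both inequalities in \eqref{eq:sand}.

All the numbers $\tilde h(z)$ are linear combinations of the values of $g_t$ on one list of $L\le2\lceil\log_22T\rceil+2$ feasible pairs. The list consists of $(E,\bx)$, $(E+j,\bx^{j\to y})$ and the pairs $(E+j,\bx^{j\to z_{k'}})$ from both sides. The coefficients lie in $[-2,2]$ and do not depend on $f_t$. The probe selects a pair from the list uniformly, outputs its realization, and lets $c(z)$ be $L$ times its coefficient in $\tilde h(z)$.

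Suppose next that $\delta>0$. We take
\[
\tilde h(z)=g_t(E+j,\bx^{j\to y})-g_t(E,\bx)+\ip{v}{z-y},
\]
which satisfies \eqref{eq:sand}. By \cite[Lemma~2.1]{fkm}, the average of a function $F$ over the ball of radius $\delta$ about $x$ has gradient $(p/\delta)\E[F(x+\delta u)u]$, where $u$ is uniform on the unit sphere. Consequently,
\[
v=\frac{(1-\delta)p}{\delta}\,\E\big[f_t(E+j,\bx'')\,u_j\big],
\]
where $(E+j,\bx'')$ is a realization of $(E+j,\bx^{j\to y})$ in which $u_j$ is drawn from the sphere. The probe selects one of the three terms of $\tilde h$ uniformly and outputs the corresponding realization. It takes $c(z)$ to be $3$, $-3$ or $3(1-\delta)p\ip{u_j}{z-y}/\delta$, respectively. In each case $|c(z)|\le6p/\delta$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:omd}}
Use $e^x\le1+x+x^2$ for $|x|\le1$, and then the Pythagorean inequality for the projection in \eqref{eq:omd}. This gives
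\begin{align*}
\eta\ip{\hat U_t}{w_t^\star-w_t}-\eta^2\ip{w_t}{\hat U_t^2}
&\le\KL(w_t^\star\|w_t)-\KL(w_t^\star\|w_te^{\eta\hat U_t})\\
&\le\KL(w_t^\star\|w_t)-\KL(w_t^\star\|w'_{t+1})\\
&=\ip{w_t^\star}{\ln w'_{t+1}-\ln w_t}
\le\ip{w_t^\star}{\ln w_{t+1}-\ln w_t}+\frac{2H}T .
\end{align*}
The last step uses $w_{t+1}\ge(1-1/T)w'_{t+1}$. Every entry of every $w_t$ lies in $[e^{-\Lambda'},1]$. On an interval where $w_t^\star$ is constant, the last inner products therefore telescope to at most $H\Lambda'$. There are at most $V$ such intervals. \hfill$\blacksquare$

\section{Proofs in Section~\ref{sec:main}}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:lin}}
Write $g=g_t$, $\sigma=e^{s-1}$ and $o_j=\BI\{j\in O\}$. We omit the arguments of $a_j$, $\beta_j$, $y_j$ and $\chi_j$. For a set $E$, let $\bx^E$ agree with $\bx$ on $E$ and with $\bz^\star$ elsewhere. Overwriting the benchmark with the algorithm's choices in this way is standard in $k$-submodular maximization \cite{ity}. Define
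\[
\psi_s(E,\bx)=\sigma g(E,\bx)+(1-\sigma)\,g(E\cup O,\bx^E),\qquad
\Psi_s(A,\bx)=\E\,\psi_s(E,\bx),
\]
where $E$ is an $s$-sample of $A$ in the second formula. The quantity $\psi_s(E,\bx)$ depends only on the blocks of $\bx$ in $E$.

\emph{Step 1: endpoints.} At $s=1$ we have $\sigma=a_i=1$, so $\Psi_1(A,\bx)=g(A,\bx)$. At $s=s_0$, \eqref{eq:int} gives $a_i\le2nTs_0$. The sample of a base is therefore empty with probability at least $1-2nHTs_0$. Since $1-e^{s_0-1}\ge1-1/e-s_0$,
\begin{equation}\label{eq:init}
\Psi_{s_0}(A,\bx)\ge(1-1/e)\,g(O,\bz^\star)-s_0(1+2nHT)\ge(1-1/e)\,g(O,\bz^\star)-\frac1T .
\end{equation}

\emph{Step 2: the drift.} Fix $s$ and a state $(A,\bx)$. For a set $A'$ and $j\notin A'$, let
\[
\Gamma_j(y\mid A')=\E\big[\psi_s(E+j,\bx^{j\to y})-\psi_s(E,\bx)\big],
\]
where $E$ is an $s$-sample of $A'$. Then
\begin{equation}\label{eq:multi}
\Psi_s(A'+j,\bx^{j\to y})=\Psi_s(A',\bx)+a_j\Gamma_j(y\mid A').
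\end{equation}
Let $M=\E[g(E\cup O,\bx^E)-g(E,\bx)]$, where $E$ is an $s$-sample of $A$. Differentiating at the fixed state gives
\begin{equation}\label{eq:ds}
\partial_s\Psi_s(A,\bx)=\sum_{i\in A}\dot a_i\,\Gamma_i(x_i\mid A-i)-\sigma M .
\end{equation}

A pair $(B,j)$ with $j\in B$ is proposed at rate $\D(B)/s$ and accepted with probability $\chi_j$. Let $i=\phi_{A,B}(j)$. By \eqref{eq:multi}, acceptance changes $\Psi_s$ by
\begin{equation}\label{eq:jump}
a_j\Gamma_j(y_j\mid A-i)-a_i\Gamma_i(x_i\mid A-i).
\end{equation}
This includes the case $i=j$, in which only the tuning changes.

For each $B$, every $i\in A$ is the image of exactly one $j\in B$. That proposal is accepted with probability $1-a_i$ if $i\in B$, and with probability $1$ otherwise. The second term of \eqref{eq:jump} therefore occurs for $i$ at total rate $(1-q_ia_i)/s$. The schedule \eqref{eq:act} satisfies
\[
\dot a_i=\frac{1-q_i}{(1-q_i+q_is)^2}=\frac{a_i(1-q_ia_i)}{s}.
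\]
Hence these terms cancel the sum in \eqref{eq:ds} exactly. The total drift of $\Psi$, that is, \eqref{eq:ds} plus the expected rate of change from jumps, is
\begin{equation}\label{eq:drift}
\Delta_s(A,\bx)=\sum_{j=1}^n\frac{q_ja_j\chi_j}{s}\,
\E\big[\psi_s(E_j+j,\bx^{j\to y_j})-\psi_s(E_j,\bx)\big]-\sigma M,
\end{equation}
where $E_j$ is a context for $j$ at $(s,A)$.

\emph{Step 3: bounds in terms of marginal gains.} Put $\bar h_j(z)=\E\,h_j(z\mid E_j,\bx)$ and $\lambda_j=\lambda(z_j^\star,y_j)$. Submodularity of $g(\cdot,\bx^E)$ gives
\[
g(E\cup O,\bx^E)-g(E,\bx)\le\sum_{j\in O\setminus E}h_j(z_j^\star\mid E,\bx).
\]
Take the expectation over an $s$-sample $E$ of $A$. If $j\in A$, then $j\notin E$ with probability $\chi_j$, and conditionally on this event $E$ has the law of $E_j$. If $j\notin A$, then $\chi_j=1$, and deleting $\phi_{A,B}(j)$ from $E$ can only increase $h_j$. Therefore
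\begin{equation}\label{eq:M}
M\le\sum_jo_j\chi_j\bar h_j(z_j^\star).
\end{equation}

Next we claim that, for every $E$ with $j\notin E$,
\begin{equation}\label{eq:inc}
\psi_s(E+j,\bx^{j\to y_j})-\psi_s(E,\bx)\ge\sigma h_j(y_j\mid E,\bx)-(1-\sigma)\,o_j(1-\lambda_j)\,h_j(z_j^\star\mid E,\bx).
\end{equation}
The first term of $\psi_s$ increases by $\sigma h_j(y_j\mid E,\bx)$. If $j\notin O$, the second term does not decrease, by monotonicity. If $j\in O$, the second term changes by $(1-\sigma)(k(y_j)-k(z_j^\star))$, where
\[
k(z)=h_j\big(z\mid(E\cup O)-j,\ \bx^E\big).
\]
The function $k$ is nonnegative and concave, so Proposition~\ref{prop:bal}(a) gives $k(y_j)\ge\lambda_jk(z_j^\star)$. Submodularity gives $k(z_j^\star)\le h_j(z_j^\star\mid E,\bx)$. This proves \eqref{eq:inc}.

Substituting \eqref{eq:M} and \eqref{eq:inc} into \eqref{eq:drift} yields
\[
-\Delta_s\le\sum_j\frac{\sigma a_j\chi_j}{s}
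\Big[o_j\Big(\frac{s}{a_j}+q_j(e^{1-s}-1)(1-\lambda_j)\Big)\bar h_j(z_j^\star)-q_j\bar h_j(y_j)\Big].
\]
We have $s/a_j=1-\beta_j$. Also $q_j(e^{1-s}-1)\le2\beta_j$, because $e^x-1\le2x$ on $[0,1]$. By \eqref{eq:omega},
\begin{equation}\label{eq:key}
-\Delta_s\le\sum_j\frac{\sigma a_j\chi_j}{s}\Big[o_j\,\omega_{j,s}(z_j^\star)\,\bar h_j(z_j^\star)-q_j\bar h_j(y_j)\Big].
\end{equation}

\emph{Step 4: linearization.} Fix $j$ and a context $E_j$. Write $h=h_j(\cdot\mid E_j,\bx)$ and $\tilde h=\tilde h_j(\cdot\mid E_j,\bx,y_j)$. The lower bound in \eqref{eq:sand} gives
\[
o_j\,\omega_{j,s}(z_j^\star)h(z_j^\star)\le\sum_zw^\star(j,z)\,\omega_{j,s}(z)\tilde h(z).
\]
The upper bound in \eqref{eq:sand}, Proposition~\ref{prop:bal}(b) and $h(y_j)\ge0$ give
\[
\sum_zw(j,z)\,\omega_{j,s}(z)\tilde h(z)\le h(y_j)\sum_zw(j,z)\,\omega_{j,s}(z)\le q_jh(y_j).
\]
Insert these two inequalities into \eqref{eq:key}, average over the trajectory, and integrate. By \eqref{eq:U},
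\[
-\int_{s_0}^1\E\,\Delta_s(A(s),\bx(s))\,ds\le\ip{U}{w^\star-w}.
\]
The jump rate is bounded on $[s_0,1]$, and $\Psi_s$ and $\partial_s\Psi_s$ are bounded. By Dynkin's formula, the left side equals $\Psi_{s_0}(A(s_0),\bx(s_0))-\E\Psi_1(A(1),\bx(1))$. Step~1 completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Proof of (a).} Extend $S_t^\star$ to a base $O_t$ by a fixed rule, and obtain $\bz_t^\star$ from $\bx_t^\star$ by Lemma~\ref{lem:round}. Let $w_t^\star\in\W$ be the corresponding vector in Proposition~\ref{prop:lin}. This sequence changes at most $V_T-1$ times.

Let $\E_t$ denote expectation conditioned on the past and on the adversary's choices in round $t$. These determine $f_t$, $w_t$ and $w_t^\star$. Let $U_t$ be the vector \eqref{eq:U} for $g_t$ and $w_t$. The distributions of $j$ and $s$ in Algorithm~\ref{alg:main}, together with Proposition~\ref{prop:probe}, give $\E_t\hat U_t=U_t$.

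The probe replaces the play with probability at most $\epsilon$, so
\[
\E_tf_t(S_t,\bx_t)\ge\E_tg_t(A(1),\bx(1))-\epsilon .
\]
Combining this with Lemma~\ref{lem:round}, monotonicity and Proposition~\ref{prop:lin}, we obtain
\begin{equation}\label{eq:per}
\alpha^\star f_t(S_t^\star,\bx_t^\star)-\E_tf_t(S_t,\bx_t)\le\E_t\ip{\hat U_t}{w_t^\star-w_t}+\epsilon+\delta+\frac2T .
\end{equation}

We have $\|\hat U_t\|_\infty\le2n\Lambda K/\gamma$, and hence $\eta\|\hat U_t\|_\infty\le1$. A given row $j$ of $\hat U_t$ is nonzero with probability at most $\gamma/n$. Therefore
\[
\eta\,\E_t\sum_{j,z}w_t(j,z)\hat U_t(j,z)^2\le\eta\,\frac{\gamma H}{n}\Big(\frac{2n\Lambda K}{\gamma}\Big)^2=\epsilon .
\]
Sum \eqref{eq:per} over $t$, take expectations, and apply Proposition~\ref{prop:omd} on each sample path. This gives
\[
R(\alpha^\star)\le(2\epsilon+\delta)T+2+\frac{H(\Lambda'\E[V_T]+2)}{\eta}.
\]
Since $\delta\le\epsilon$, $\Lambda'\ge2$ and $V_T\ge1$, inequality \eqref{eq:main} follows.

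\emph{Proof of (b).} Let $\tilde\bx_1=\bx_1^\star$. For $t\ge2$, keep $\tilde\bx_t=\tilde\bx_{t-1}$ if $\|\bx_t^\star-\tilde\bx_{t-1}\|\le\epsilon/G$, and set $\tilde\bx_t=\bx_t^\star$ otherwise. The sequence $(S_t^\star,\tilde\bx_t)$ is an admissible benchmark, and it loses at most $\epsilon$ per round. Each change of $\tilde\bx_t$ accounts for path length at least $\epsilon/G$, so there are at most $GV_T^{\bx}/\epsilon$ such changes. Apply part~(a) to this benchmark. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We hide an optimal set, as in \cite{nw,vondrak}, and also an optimal direction. The construction must preserve both submodularity and concavity. Throughout this proof, $x$ denotes the shared variable. The set $\X_0$ satisfies Assumption~\ref{as:dom}, since $\|x^-\|$ is a convex function of $x$.

\emph{Construction.} Divide $[n]$ into $H$ groups of size $m=\lceil4/\varepsilon^2\rceil$. Let $O$ contain one uniformly random element from each group, chosen independently. Put
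\[
v=\frac{\mathbf 1_O}{\sqrt H},\qquad \ell=\ell(x)=\frac{r+\ip{v}{x}}{r+D},\qquad \rho_\pm=\rho\pm\varepsilon .
\]
Since $v$ is a nonnegative unit vector, $0\le\ell\le1$ on $\X_0$. Also $Dv\in\X_0$ and $\ell(Dv)=1$. For a set $S$, let
\[
a=\frac{|S\cap O|}{H},\quad b=\frac{|S\setminus O|}{H},\quad a'=\min\{a,\varepsilon\},\quad a''=a-a',\quad N=1-(1-a'')e^{-b-a'} .
\]
Define $f=\min\{1,F\}$, where
\begin{align}
F(S,x)={}&\min\{\ell,\rho_-\}\,N \nonumber\\
&+(\ell-\rho_-)_+\,a''+(\ell-\rho_+)_+\,a'+2\varepsilon(b+a') \label{eq:F}\\
&+\big(1-(\ell-\rho_+)_+\big)\min\{a+b,\varepsilon\}. \nonumber
\end{align}
This function is nonnegative and vanishes at $S=\emptyset$.

\emph{Submodularity.} Fix $x$. It suffices to check that each line of \eqref{eq:F} has nonnegative right partial derivatives in $a$ and $b$ that are nonincreasing in both variables. For $N$, these derivatives are $e^{-b-a'}$ and $(1-a'')e^{-b-a'}$. For the second line, the derivative in $b$ is $2\varepsilon$. Its derivative in $a$ is $(\ell-\rho_+)_++2\varepsilon$ for $a<\varepsilon$, and is $(\ell-\rho_-)_+$ afterwards, which is no larger. The third line is a nondecreasing concave function of $a+b$. Thus $F$ is monotone submodular, and truncation at $1$ preserves this property.

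\emph{Concavity.} Fix $S$. As a function of $\ell$, $F$ is continuous and piecewise linear, with breakpoints $\rho_-$ and $\rho_+$. Its successive slopes are
\[
N\ \ge\ a''\ \ge\ a''+a'-\min\{a+b,\varepsilon\},
\]
and all of them lie in $[-1,1]$. Hence $F$ and $f$ are concave and $1/(r+D)$-Lipschitz in $x$. This proves part~(a) for every $O$.

\emph{The optimum.} At $(O,Dv)$ we have $\ell=1$, $b=0$, $a'=\varepsilon$ and $N\ge a''=1-\varepsilon$. Therefore
\[
F(O,Dv)\ge\rho_-(1-\varepsilon)+(1-\rho_-)(1-\varepsilon)+(1-\rho_+)\varepsilon+\rho_+\varepsilon=1,
\]
so the optimal value of $f$ is $1$.

\emph{Indistinguishability.} With $\tau=|S|/H$, define
\[
f^0(S)=\min\big\{1,\ \rho_-(1-e^{-\tau})+2\varepsilon\tau+\min\{\tau,\varepsilon\}\big\}.
\]
This function does not depend on $O$ or $x$, and it is at most $\alpha^\star+3\varepsilon$ on $\I$. We claim that every fixed pair $(S,x)$ satisfies
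\begin{equation}\label{eq:hide}
\Pr_O\big(f(S,x)\ne f^0(S)\big)\le3e^{-\varepsilon^2H/4}.
\end{equation}

If $\tau>2/\varepsilon$, then $b\ge1/\varepsilon$, and both functions equal $1$. Suppose that $\tau\le2/\varepsilon$. By \eqref{eq:F}, the functions agree whenever $a\le\varepsilon$ and $|\ell-\rho|\le\varepsilon$.

The number $a$ is an average of $H$ independent indicators, and its mean is $\tau/m\le\varepsilon/2$. Hoeffding's inequality gives $\Pr(a>\varepsilon)\le e^{-\varepsilon^2H/2}$.

The number $\ip{v}{x}$ is a sum of $H$ independent terms, one for each group. Its mean has absolute value at most $\sqrt n\,\|x\|/(m\sqrt H)\le\varepsilon D/2$. The squared lengths of the ranges of these terms sum to at most $2\|x\|^2/H\le2D^2/H$. Hoeffding's inequality gives $\Pr(|\ip{v}{x}|>\varepsilon D)\le2e^{-\varepsilon^2H/4}$. Since $\ell-\rho=\ip{v}{x}/(r+D)$, this proves \eqref{eq:hide}.

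\emph{The regret.} Fix the algorithm's random seed and run it on $f^0$. Its evaluation points do not depend on $O$. By \eqref{eq:hide} and a union bound, $f$ agrees with $f^0$ at all of them with probability at least $1-\varepsilon$. On that event, the runs on $f$ and $f^0$ coincide. Averaged over $O$ and the seed, the total reward on $f$ is thus at most $(\alpha^\star+4\varepsilon)T$. Some fixed $O$ satisfies the same bound in expectation over the seed, which proves part~(b).

Finally, for the cube $\X_0=[-1,1]^d$, take $\rho=1/2$ and $\ell(x)=1/2+\ip{v}{x}/(2d)$, where $v$ is a uniformly random sign vector. Then $0\le\ell\le1$, $\ell(v)=1$ and $\Pr(|\ell(x)-\rho|>\varepsilon)\le2e^{-2\varepsilon^2d}$. The same argument gives part~(b) with $\alpha^\star=(1-1/e)/2$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:main}}
Theorem~\ref{thm:upper}(a) with $\epsilon=T^{-1/5}$ shows that $\alpha^\star$ is attainable with single-point feedback.

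Suppose that some $\alpha>\alpha^\star$ were attainable with a shared variable. Fix $\varepsilon\le\min\{\rho,(\alpha-\alpha^\star)/5\}$ in Theorem~\ref{thm:lower}, and take $p=1$. Choose $T$ to be a polynomial in $H$ large enough that the bound in Definition~\ref{def:att}, with $V_T=1$, is below $\varepsilon T$. The algorithm then makes polynomially many evaluations in $H$, which contradicts Theorem~\ref{thm:lower} for large $H$.

Without a shared variable, the barrier $1-1/e$ is classical \cite{nw}. It also follows by applying the argument of Appendix~\ref{app:lower} to $f=\min\{1,N+2\varepsilon(b+a')\}$. This function has optimal value at least $1-\varepsilon$, and it satisfies \eqref{eq:hide} with $f^0=\min\{1,1-e^{-\tau}+2\varepsilon\tau\}$. \hfill$\blacksquare$

\end{document}
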